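# STATE-DIMENSION LAWS THROUGH ERROR FILTERS AND BOUNDED BUDGET SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent manuscript establishes two-sided laws for the excess risk of finite-memory predictors, optimizes a memory budget across channels, and shows that the laws survive invertible channel mixing. We give a short, self-contained proof of these results. The mixing laws come from one multiplication of prediction-error filters, and both allocation laws come from one application of Jensen's inequality. The multivariate FARIMA law, which the manuscript imports from phase-series theory, is proved with its $O(L^{-2})$ remainder from two explicit test vectors. The argument also lowers the state overhead of mixing to its optimal value.

## 1. Introduction

A sequence model with finite memory pays for what it forgets. The manuscript [1] measures this price by the excess mean-square error over the full-past predictor, as a function of window length or state dimension. It labels no single result as its main theorem, so we take that theorem to consist of all the quantitative laws announced in its abstract:

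(A) mixing laws, (B) allocation laws, (C) context laws.

They are stated together in Theorem 2.3. No result of [1] is used in the proof.

For mixing, [1] treats constant and dynamic couplings separately. It compares windows through inclusions of sigma-algebras, and states through a register that reconstructs lags of the unmixed process. We keep the relation between residuals found there and write it as a product of error filters. The textbook series connection of linear systems [2] then handles every class at once.

For allocation, the continuous optimizers go back to Neyman [3] and Huang–Schultheiss [4]. The remaining work is to control the remainder terms. For power laws, [1] uses Lagrange multipliers, Taylor expansion, localization of minimizers and compactness. For exponential laws it uses the weighted AM–GM inequality. We write each remainder as a bounded shift of the budget, after which the convexity behind AM–GM settles both cases.

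For context laws, [1] imports the phase series of Bingham–Inoue–Kasahara [5] and the FARIMA expansion of Inoue–Kasahara–Pourahmadi [6, Theorem 6.5]. The latter rests on alternating projections and the intersection of past and future. Scalar expansions are also available by Riemann–Hilbert analysis [7, 8], and Song [9] derives the scalar leading term from partial autocorrelations. Like [6], we compare with Hosking's fractional noise [10], but our comparison needs only orthogonality and Cauchy–Schwarz. For short memory we use the classical comparison with autoregressive tails; see [11, 12].

## 2. General Setting and the Main Theorem

All processes are centered, weakly stationary and $q$-variate unless called scalar. Matrices may be taken real throughout or complex throughout. Prediction is linear. For Gaussian processes linear projection is conditional expectation, so the defects below are those of [1]. Write $\|U\|_2^2=\mathbb E|U|^2$ and $\langle U,U'\rangle=\mathbb E[UU'^*]$.

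A *filter* is a series $Q(z)=\sum_{j\ge0}Q_jz^j$ of $q\times q$ matrices with $\|Q\|_1:=\sum_j\|Q_j\|<\infty$. It acts by $(QX)_t=\sum_jQ_jX_{t-j}$. We call $Q$ an *error filter* if $Q_0=I$; then $(QX)_t$ is the error of the predictor $-\sum_{j\ge1}Q_jX_{t-j}$. The *innovation* $\varepsilon^X_t$ is $X_t$ minus its projection onto the closed span of the coordinates of $X_s$, $s<t$.

**Definition 2.1 (Defect).** For an error filter $Q$, set
$$\mathcal E^X(Q):=\|(QX)_0\|_2^2-\|\varepsilon_0^X\|_2^2=\|(QX)_0-\varepsilon_0^X\|_2^2.$$
The equality is Pythagoras' theorem.

**Definition 2.2 (Predictor classes).**

(i) $\mathcal P_L$ consists of the error filters of degree at most $L$. The *context defect* $\mathcal E^X_{\rm ctx}(L)$ is the least defect on $\mathcal P_L$. These filters are exactly the readouts of a block shift register, so $\mathcal E^X_{\rm ctx}(L)$ is also the optimal shift-register defect in dimension $qL$.

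(ii) $\mathcal R_r$ consists of the filters $I-zC(I-zA)^{-1}B$, where $A$ is $r\times r$ with spectral radius less than one. Here $\mathcal R_0=\{I\}$. The *state defect* $\mathcal E_r^X$ is the infimum of the defect on $\mathcal R_r$. It is written $\mathcal E_r^{\rm MIMO}(X)$ in [1].

(iii) Suppose $Y$ has mutually orthogonal scalar channels, with context defects $\mathcal E_i$. An *allocation* of $r$ is a vector $\mathbf L\in\mathbb N^q$ with sum $r$. The innovation splits by channel, so the least defect among diagonal error filters with $\deg Q_{ii}\le L_i$ is
$$\mathcal D(\mathbf L)=\sum_i\mathcal E_i(L_i).$$
Let $\mathcal D_r$ be its minimum over allocations of $r$. If $X=S_0Y$ with $S_0$ constant and invertible, let $\mathcal D^{\rm mix}(\mathbf L)$ be the least value of $\mathcal E^X(S_0QS_0^{-1})$ over the same filters.

**Theorem 2.3 (Main theorem).**

**(A) Mixing.** *Let $X=SY$ and $Y=TX$, where $S,T$ are mutually inverse matrix polynomials of degrees at most $m,n$. Let $s_-$ and $s_+$ be the least and greatest singular values of $S_0$. For all $L,r\ge0$,*
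$$\mathcal E^X_{\rm ctx}(L+n)\le s_+^2\,\mathcal E^Y_{\rm ctx}(L),\qquad s_-^2\,\mathcal E^Y_{\rm ctx}(L+m)\le\mathcal E^X_{\rm ctx}(L),$$
$$\mathcal E^X_{r+qn}\le s_+^2\,\mathcal E^Y_r,\qquad s_-^2\,\mathcal E^Y_{r+qm}\le\mathcal E^X_r.$$
*If $m=n=0$ and $Y$ has orthogonal channels, then also*
$$s_-^2\,\mathcal D(\mathbf L)\le\mathcal D^{\rm mix}(\mathbf L)\le s_+^2\,\mathcal D(\mathbf L).$$
*The factors $s_\pm^2$ are sharp.*

**(B) Allocation.** *Let $Y$ have orthogonal channels.*

(B1) *Suppose $\mathcal E_i(L)=c_iL^{-\beta}+O(L^{-\beta-1})$ with $c_i,\beta>0$. Put $Z=\sum_ic_i^{1/(\beta+1)}$ and $p_i=c_i^{1/(\beta+1)}/Z$. Then*
$$\mathcal D_r=Z^{\beta+1}r^{-\beta}+O(r^{-\beta-1}).$$
*Allocations with $L_i=p_ir+O(1)$ attain this expansion. Every sequence of allocations with $\mathcal D(\mathbf L)/\mathcal D_r\to1$ satisfies $L_i=p_ir+o(r)$.*

(B2) *Suppose $\mathcal E_i(L)\asymp e^{-a_iL}$ with $a_i>0$. Then $\mathcal D_r\asymp e^{-r/H}$, where $H=\sum_i1/a_i$.*

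**(C) Context and shift-register laws.**

(C1) *Let $x=\Psi\varepsilon^x$ be a nonzero scalar process for which $\Psi$ and $\Pi=1/\Psi$ are filters. Let $b_j$ be the Fourier coefficients of the phase $b=\overline\Psi/\Psi$. Uniformly in $L$,*
$$\mathcal E^x_{\rm ctx}(L)\asymp\sum_{j>L}|\Pi_j|^2\asymp\sum_{j>L}|b_j|^2.$$

(C2) *Let $X$ be a FARIMA process with spectral density $|1-e^{i\theta}|^{-2d}S(e^{i\theta})S(e^{i\theta})^*$. Here $|d|<\frac12$, and $S$ and $S^{-1}$ are rational with no poles in $|z|\le1$. The optimal error covariances $V_L$ and $V_\infty$, for $L$ lags and for the full past, satisfy*
$$V_L-V_\infty=\frac{d^2}{L}V_\infty+O(L^{-2}).$$
*Hence $\mathcal E^X_{\rm ctx}(L)=d^2\operatorname{tr}(V_\infty)/L+O(L^{-2})$.*

**Remark 2.4 (Correspondence with [1]).** Part (A) contains Theorems 13.2, 13.3, 14.4 and 14.6 and Proposition 13.5 of [1]. The overhead there is $q(m+n)$, which gives a weaker statement because $\mathcal E_r$ is nonincreasing. A fixed shift changes $L^{-\beta}$ by a factor $1+O(1/L)$ and $e^{-aL}$ by a constant factor, so Corollaries 13.6, 14.5 and 14.7 follow.

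Part (B) is Theorems 12.6 and 12.8. Part (C1) gives the context bounds of Corollaries 6.7, 6.8, 6.12 and 6.13, and improves $L^{3-2p}$ to $L^{1-2p}$ in Corollary 6.8. Part (C2) gives Corollaries 6.16, 9.26 and 12.3. It also verifies the hypothesis of (B1) for FARIMA channels with $d_i\ne0$.

## 3. Channel Mixing as Multiplication of Error Filters

**Lemma 3.1 (Memory adds under products).** *We have*
$$\mathcal P_L\mathcal P_n\subseteq\mathcal P_{L+n},\qquad \mathcal R_r\mathcal R_s\subseteq\mathcal R_{r+s},\qquad \mathcal P_n\subseteq\mathcal R_{qn}.$$
*Each class is invariant under conjugation by a constant invertible matrix.*

*Proof.* The first inclusion and the invariance are immediate. The filter given by $(A,B,C)$ maps $u$ to $u-C\xi$, where $\xi_{t+1}=A\xi_t+Bu_t$. Feeding system 2 into system 1 gives the stable system
$$A=\begin{pmatrix}A_1&-B_1C_2\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad C=\begin{pmatrix}C_1&C_2\end{pmatrix}.$$
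For the last inclusion take $\xi_t=(u_{t-1},\dots,u_{t-n})$, for which $A$ is nilpotent. □

*Proof of Theorem 2.3(A).* The processes $X$ and $Y$ span the same past before time $0$, and $X_0-S_0Y_0$ lies in it. Thus $\varepsilon^X_0=S_0\varepsilon_0^Y$. Given an error filter $Q$, put
$$Q':=S_0QT=(S_0QS_0^{-1})(S_0T).$$
Then $Q'X=S_0QY$, so
$$\boxed{\,(Q'X)_0-\varepsilon^X_0=S_0\big((QY)_0-\varepsilon_0^Y\big).\,}$$
Taking norms gives
$$s_-^2\,\mathcal E^Y(Q)\le\mathcal E^X(Q')\le s_+^2\,\mathcal E^Y(Q).\tag{3.1}$$

Since $S_0T\in\mathcal P_n$, Lemma 3.1 shows that $Q\mapsto Q'$ sends $\mathcal P_L$ into $\mathcal P_{L+n}$ and $\mathcal R_r$ into $\mathcal R_{r+qn}$. Taking infima gives the two bounds with $s_+$. Exchanging $X$ and $Y$ gives the two with $s_-$, because $\|T_0\|=1/s_-$. If $m=n=0$, then $Q'=S_0QS_0^{-1}$, and (3.1) gives the bounds on $\mathcal D^{\rm mix}$.

For sharpness, take $S$ constant and diagonal, and orthogonal channels that are all white except the $i$th. Only that channel needs predicting, so every optimal defect is multiplied by $|(S_0)_{ii}|^2$. This can be either $s_-^2$ or $s_+^2$. □

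## 4. Memory Allocation from One Convexity Inequality

*Proof of Theorem 2.3(B).* Both hypotheses take the form
$$\mathcal E_i(L)=p_i\,\Phi\big(L/p_i+O(1)\big)\qquad(L\to\infty),\tag{4.1}$$
where $\sum_ip_i=1$ and $\Phi$ is positive, convex and decreasing to zero.

- In (B1), take $\Phi(x)=Z^{\beta+1}x^{-\beta}$. Then $p_i\Phi(L/p_i)=c_iL^{-\beta}$, and a factor $1+O(1/L)$ is a bounded shift of the argument.
- In (B2), take $p_i=1/(a_iH)$ and $\Phi(x)=e^{-x/H}$. Then $\Phi(L/p_i)=e^{-a_iL}$, and a factor between two positive constants is a bounded shift of the argument.

Each $\mathcal E_i$ is nonincreasing and eventually positive, hence positive everywhere. As $\Phi$ tends to zero, one large $K$ gives $\mathcal E_i(L)\ge p_i\Phi(L/p_i+K)$ for all $i$ and *all* $L\ge0$. By Jensen's inequality, every allocation of $r$ satisfies
$$\boxed{\,\mathcal D(\mathbf L)\ge\sum_ip_i\,\Phi(L_i/p_i+K)\ge\Phi(r+K).\,}\tag{4.2}$$

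Allocations with $L_i=p_ir+O(1)$ exist by rounding, and by (4.1) they have $\mathcal D(\mathbf L)=\Phi(r+O(1))$. Therefore $\mathcal D_r=\Phi(r+O(1))$, which is the asserted law in both cases.

For the last assertion of (B1), put $x_i=(L_i/p_i+K)/(r+K)$, so that $\sum_ip_ix_i=1$. The first inequality in (4.2) becomes
$$\frac{\mathcal D(\mathbf L)}{\Phi(r+K)}-1\ \ge\ \sum_ip_i\big[x_i^{-\beta}-1+\beta(x_i-1)\big].$$
The bracket decreases strictly to zero on $(0,1]$ and increases strictly on $[1,\infty)$. If $\mathcal D(\mathbf L)/\mathcal D_r\to1$, the left side tends to zero. Hence each $x_i\to1$, that is, $L_i/r\to p_i$. □

## 5. Context Laws without Phase Series

### 5.1. Short memory

*Proof of Theorem 2.3(C1).* The spectral density $w$ is a positive multiple of $|\Psi|^2=|\Pi|^{-2}$, so it is bounded above and away from zero. Since $\varepsilon^x=\Pi x$,
$$\mathcal E^x(Q)=\int|Q-\Pi|^2w\,\frac{d\theta}{2\pi}\asymp\sum_j|Q_j-\Pi_j|^2.$$
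Minimizing over $\mathcal P_L$ gives the first comparison.

The identities $b=\overline\Psi\,\Pi$ and $\Pi=\overline\Pi\,b$ give, for $j\ge0$,
$$b_j=\sum_{k\ge0}\overline{\Psi_k}\,\Pi_{j+k},\qquad \Pi_j=\sum_{k\ge0}\overline{\Pi_k}\,b_{j+k}.$$
By the triangle inequality, the $\ell^2$ norms of the two sequences on $\{j>L\}$ bound each other, with constants $\|\Psi\|_1$ and $\|\Pi\|_1$. □

### 5.2. Fractional noise

Let $y$ be a real scalar process with spectral density $|1-e^{i\theta}|^{-2d}$ and covariance $\gamma$. Let $\varphi_n$ be its optimal filter in $\mathcal P_n$, and put
$$e_n(t)=(\varphi_ny)_t,\qquad v_n=\|e_n(0)\|_2^2,\qquad g_n(i)=\mathbb E[y_{-i}\,e_n(0)].$$
Orthogonality gives
$$g_n(0)=v_n,\qquad g_n(1)=\dots=g_n(n)=0.\tag{5.1}$$
Let $-\alpha_n$ be the coefficient of $z^n$ in $\varphi_n$, so $\alpha_0=-1$. The Durbin–Levinson recursion [13, §5.2] states that $g_n(n+1)=\alpha_{n+1}v_n$ and $v_{n+1}=(1-\alpha_{n+1}^2)v_n$.

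The next formula is Hosking's [10]. We include a derivation in the manner of Freud's equations for recurrence coefficients [14].

**Lemma 5.1 (Fractional-noise errors).** *We have $\alpha_n=d/(n-d)$ for $n\ge1$. Consequently, with $v_\infty=\lim v_n$,*
$$v_n=v_\infty\big(1+d^2/n+O(n^{-2})\big).$$

*Proof.* The function $e^{i(k-1/2)\theta}(2\sin\frac\theta2)^{1-2d}$ vanishes at $0$ and $2\pi$. Integrating its derivative gives
$$(k-d)\gamma(k)=(k-1+d)\gamma(k-1)\qquad(k\in\mathbb Z).$$
Write $\varphi_n=\sum_if_iz^i$. Set $k=n+1-i-j$, multiply by $f_if_j$, and sum over $0\le i,j\le n$. By symmetry, $i+j$ may be replaced by $2i$ in the linear factors. Thus
$$\sum_if_i\,(n+1-d-2i)\,g_n(n+1-i)=\sum_if_i\,(n+d-2i)\,g_n(n-i).$$
By (5.1), only $i=0$ survives on the left and only $i=n$ on the right. Hence $(n+1-d)\alpha_{n+1}=(n-d)\alpha_n$, and the value at $n=0$ is $d$. Finally,
$$\log(v_n/v_\infty)=-\sum_{k>n}\log(1-\alpha_k^2)=d^2/n+O(n^{-2}).\qquad\square$$

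Set $e_a=0$ for $a<0$.

**Lemma 5.2 (Errors of nearby orders are almost white).** *If $L,N\ge1$ are integers and $|a-L|,|b-L|,|s-t|\le N$, then*
$$\mathbb E[e_a(s)e_b(t)]=v_L\delta_{st}+O(N^2/L^2),$$
*with a constant depending only on $d$.*

*Proof.* If $N>L/4$, the trivial bound $2v_0$ suffices. Otherwise put $a'=L+2N$ and $b'=L-2N$. Lemma 5.1 gives $\Delta:=v_{b'}-v_{a'}=O(N/L^2)$.

If $s=t$, the covariance is $v_{\max(a,b)}$, which is within $\Delta$ of $v_L$. By symmetry it remains to treat $s>t$. By (5.1), $e_u(s)\perp e_w(t)$ whenever $u-w\ge s-t$. This holds for $(u,w)=(a',b)$, $(a,b')$ and $(a',b')$. Therefore
$$\mathbb E[e_a(s)e_b(t)]=\mathbb E\big[(e_a(s)-e_{a'}(s))\,(e_b(t)-e_{b'}(t))\big].$$
The two factors have variances $v_a-v_{a'}$ and $v_{b'}-v_b$, both at most $\Delta$. Apply Cauchy–Schwarz. □

### 5.3. Two test vectors for FARIMA

*Proof of Theorem 2.3(C2).* Only covariances matter, so we may take $X=SY$, where $Y$ consists of $q$ orthogonal copies of $y$. The coefficients of $S$ and $T=S^{-1}$ decay geometrically. Now let $e_a(t)$ denote the vector of the $q$ channel errors. Its covariances are the scalar ones times $I$. Define
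$$U=\sum_{j,k\ge0}T_kS_j\,e_{L-k}(-j-k),\qquad G=\sum_{j,k\ge0}(T_jS_k)^*\,e_{L+k}(j+k).$$

Since $TS=I$, the coefficients in either sum add up to $I$ at time zero and to $0$ at each other time. Expand the covariances, and apply Lemma 5.2 to the terms $(j,k)$ and $(j',k')$ with $N=1+j+k+j'+k'$. Geometric decay makes the remainders summable, so
$$\langle U,U\rangle=v_LI+O(L^{-2}),\qquad\langle G,G\rangle=v_LI+O(L^{-2}).\tag{5.2}$$

*Upper bound.* Scalar filters commute with $S$. Hence $S_0U=(QX)_0$ for
$$Q=S_0\sum_{k=0}^LT_kz^k\varphi_{L-k}\in\mathcal P_L.$$
It follows that $V_L\preceq S_0\langle U,U\rangle S_0^*$.

*Lower bound.* For $0\le i\le L$, using first $ST=I$ and then (5.1),
$$\langle X_{-i},G\rangle=\sum_{l,j,k\ge0}g_{L+k}(i+k+l+j)\,S_lT_jS_k=\sum_{k\ge0}g_{L+k}(i+k)\,S_k=\delta_{i0}\,v_LS_0.$$
So the optimal $L$-lag error $F$ of $X$ at time zero satisfies $\langle F,G\rangle=v_LS_0$. Consequently,
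$$0\preceq\langle F-S_0G,\,F-S_0G\rangle=V_L-2v_LS_0S_0^*+S_0\langle G,G\rangle S_0^*.$$

By (5.2), the two bounds give
$$\boxed{\,V_L=v_LS_0S_0^*+O(L^{-2}).\,}$$
Letting $L\to\infty$ yields $V_\infty=v_\infty S_0S_0^*$, and Lemma 5.1 gives the expansion. □

This completes the proof of Theorem 2.3.

## 6. Hankel Thresholds and the Exact Mixing Overhead

This section is not needed for the main theorem. It shows that the factorization in Section 3 gives the best possible overhead. We first recover Theorems 11.4 and 11.9 of [1], using the rank argument of [1] and the classical shift realization [2].

Suppose $X$ has a spectral density $W\succeq\mu I$ with $\mu>0$. The Wold–Szegő factorization [15] gives $X=\Psi\varepsilon^X$ and $W=\Psi V_\infty\Psi^*$, with $\Psi\in H^2$ outer and $\Psi_0=I$. The lower bound on $W$ makes $\Pi=\Psi^{-1}$ bounded and analytic. For a power series $Q$, write $\Gamma_K(Q)=[Q_{i+j-1}]_{i,j=1}^K$. Singular values $\sigma_j$ are listed in decreasing order.

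**Proposition 6.1 (Hankel bound and zero-defect threshold).** *For all $K\ge1$ and $r\ge0$,*
$$\mathcal E_r^X\ge\frac\mu K\sum_{j>r}\sigma_j(\Gamma_K(\Pi))^2.$$
*Moreover, $\mathcal E^X_r=0$ if and only if $\Pi\in\mathcal R_r$.*

*Proof.* Let $Q\in\mathcal R_r$. No coefficient is repeated within a block row of $\Gamma_K$, so
$$\mathcal E^X(Q)=\int\operatorname{tr}\big[(Q-\Pi)W(Q-\Pi)^*\big]\frac{d\theta}{2\pi}\ge\mu\sum_j\|Q_j-\Pi_j\|_F^2\ge\frac\mu K\|\Gamma_K(Q-\Pi)\|_F^2.$$
The matrix $\Gamma_K(Q)=-[CA^{i-1}A^{j-1}B]$ has rank at most $r$. By the Eckart–Young theorem, the squared Frobenius distance from a matrix to those of rank at most $r$ is $\sum_{j>r}\sigma_j^2$. This proves the bound.

If $\mathcal E_r^X=0$, every $\Gamma_K(\Pi)$ has rank at most $r$. The square-summable sequences $(\Pi_{i+j-1}u)_{i\ge1}$, for $j\ge1$ and vectors $u$, then span a space of dimension at most $r$. Let $A$ be the left shift on this space; it is stable because $A^k\to0$. Put $Bu=(\Pi_iu)_{i\ge1}$, and let $C$ take minus the first entry. Then $\Pi_j=-CA^{j-1}B$, so $\Pi\in\mathcal R_r$. For the converse, take $Q=\Pi$. □

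**Corollary 6.2 (Optimal overhead).** *In Theorem 2.3(A), let $\delta$ be the least integer with $S_0T\in\mathcal R_\delta$. Then $\delta\le q\min(m,n)$, and both overheads $qn$ and $qm$ may be replaced by $\delta$. In neither inequality does a smaller overhead work for all $Y$ and $r$.*

*Proof.* Let $(A,B,C)$ realize $S_0T$ in dimension $\delta$. Its inverse $SS_0^{-1}$ is realized by $(A+BC,B,-C)$. This system is stable, because
$$\det\big(I-z(A+BC)\big)=\det(I-zA)\det\big(S_0T(z)\big)\ne0\qquad(|z|\le1).$$
Conjugation gives $T_0S\in\mathcal R_\delta$. By symmetry, $\delta$ is also the least dimension for $T_0S$. Thus $\delta\le q\min(m,n)$, and the proof of (A) applies with $\delta$ in both directions.

If $Y$ is standard white noise, then $\mathcal E_0^Y=0$. The density of $X$ is bounded below, and $\Pi=S_0T$. Proposition 6.1 gives $\mathcal E_r^X>0$ for $r<\delta$. Taking $X$ white treats the other inequality. □

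## 7. Scope and Further Targets

The proof estimates prediction errors directly, so it does not yield the pointwise partial-autocorrelation asymptotics of [5, 6], which [1] uses as intermediate tools. A natural next case is rational mixing of fractional channels with different orders $d_i$. Section 5.3 uses the common order when it commutes scalar filters and covariances with $S$, so that case would need different test vectors.

## References

[1] *State-dimension laws for prediction Hankel geometry of finite-memory predictors*, manuscript.

[2] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[3] J. Neyman, *On the two different aspects of the representative method*, Journal of the Royal Statistical Society 97 (1934), 558–625.

[4] J. J. Y. Huang and P. M. Schultheiss, *Block quantization of correlated Gaussian random variables*, IEEE Transactions on Communications Systems 11 (1963), 289–296.

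[5] N. H. Bingham, A. Inoue, and Y. Kasahara, *An explicit representation of Verblunsky coefficients*, Statistics & Probability Letters 82 (2012), 403–410.

[6] A. Inoue, Y. Kasahara, and M. Pourahmadi, *Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes*, Bernoulli 24 (2018), 1202–1232; arXiv:1507.02848.

[7] A. Martínez-Finkelshtein, K. T.-R. McLaughlin, and E. B. Saff, *Asymptotics of orthogonal polynomials with respect to an analytic weight with algebraic singularities on the circle*, arXiv:math/0605715, 2006.

[8] P. Deift, A. Its, and I. Krasovsky, *Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities*, Annals of Mathematics 174 (2011), 1243–1299.

[9] Y. Song, *The cost of long memory: State, context, and stability complexity in sequence models*, arXiv:2610.08816, 2026.

[10] J. R. M. Hosking, *Fractional differencing*, Biometrika 68 (1981), 165–176.

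[11] G. Baxter, *An asymptotic result for the finite predictor*, Mathematica Scandinavica 10 (1962), 137–144.

[12] N. M. Babayan and M. S. Ginovyan, *Asymptotic behavior of the prediction error for stationary sequences*, arXiv:2210.06603, 2022.

[13] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed., Springer, 1991.

[14] G. Freud, *On the coefficients in the recursion formulae of orthogonal polynomials*, Proceedings of the Royal Irish Academy, Section A 76 (1976), 1–6.

[15] N. Wiener and P. Masani, *The prediction theory of multivariate stochastic processes, I*, Acta Mathematica 98 (1957), 111–150.
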